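# The Optimal Complexity Exponent of RMIL-Bounded Conjugate Gradient Methods on Quadratics under Exact Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract:** The global convergence of the NRMIL spectral conjugate gradient method rests on the bound $0\le\beta_k\le\|g_k\|^2/\|d_{k-1}\|^2$, which the linear conjugate gradient method violates. We determine the best complexity exponent that this bound permits on strictly convex quadratics with condition number $\kappa$. The line search is exact, and the parameters $\beta_k$ may be chosen with full knowledge of the problem. If the tangent of the angle between $d_k$ and $-g_k$ is also bounded by $K\in[2,\infty]$, the worst-case number of iterations needed to halve the error is $\kappa^{o(1)}\max\{\kappa^{1/2},(\kappa/K)^{3/5}\}$. Thus the bound alone preserves the optimal exponent $1/2$, whereas a fixed angle condition raises it to $3/5$. For a Gaussian initial error in dimension polynomial in $\kappa$, the exponent $1/2$ is attainable with high probability even under a fixed angle condition.

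**Key words:** spectral conjugate gradient method; exact line search; angle condition; iteration complexity; lower bound

A spectral conjugate gradient (CG) method for minimizing a smooth function $f$ on $\mathbf R^n$ generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1},\tag{1}$$

where $g_k=\nabla f(x_k)$. On a quadratic with condition number $\kappa$, exact line search with $\theta_k=1$ and $\beta_k^{\rm FR}=\|g_k\|^2/\|g_{k-1}\|^2$ halves the error in $O(\sqrt\kappa)$ iterations, and this order is optimal [1]. Steepest descent needs order $\kappa$.

For general functions, convergence is usually secured by a safeguard. One may require $|\beta_k|\le\beta_k^{\rm FR}$ [2], or restart when $d_k$ is nearly orthogonal to $g_k$, as Birgin and Martínez [3] do. Rivaie et al. [4] introduced the RMIL parameter, whose denominator is $\|d_{k-1}\|^2$. Huang, Gao and Zhang [5] developed it into the NRMIL method,

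$$\beta_k^{\rm NRMIL}=\frac{\|g_k\|^2-\frac{\|g_k\|}{\|g_{k-1}\|}|g_k^Tg_{k-1}|}{\mu|g_k^Td_{k-1}|+\|d_{k-1}\|^2},\qquad \theta_k=1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2},\tag{2}$$

and proved global convergence under Armijo and Wolfe line searches. The only property of $\beta_k$ that their proof uses is

$$0\le\beta_k\le\frac{\|g_k\|^2}{\|d_{k-1}\|^2},\tag{3}$$

which we call the *RMIL bound*. They left open questions about the convergence rate and the influence of the initial point. Behind these lies a question about every such formula: how much of the speed of CG does the safeguard give away?

The closest results concern individual methods. Akaike [6] and Forsythe [7] analysed steepest descent and restarted CG, and Yu [8] studied how the rate of steepest descent depends on the initial point. Das Gupta et al. [9] bounded the rates of the FR and PRP methods on smooth strongly convex functions. Inserting occasional different steps into steepest descent goes back to Forsythe and Motzkin [10], and large numerical gains are reported in [11,12]. Gradient steps based on Chebyshev or arcsine distributions give the accelerated rate [13,14], but they abandon exact line search.

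In this paper we optimize over all parameter sequences allowed by a safeguard, for quadratics and exact line search. Under (3) and a bound $K\ge2$ on the tangent of the angle, the best worst-case iteration count is

$$\kappa^{o(1)}\max\{\kappa^{1/2},(\kappa/K)^{3/5}\}\tag{4}$$

(Theorems 1 and 2). So (3) does not change the optimal exponent, but reaching that exponent requires directions within $\kappa^{-1/6+o(1)}$ of a right angle. For fixed $K\ge2$, the exponent $3/5$ is also sharp in the larger class $0\le\beta_k\le\beta_k^{\rm FR}$, with any restart policy. To our knowledge, no lower bound beyond $\sqrt\kappa$ was known for these classes on quadratics. Theorem 3 shows that the loss occurs only at exceptional initial points. The upper bounds are existence results for parameter sequences, and do not concern the particular formula (2).

## 1 RMIL-bounded methods and their sign property

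Throughout, $f(x)=\frac12x^TAx$, where $A$ is positive definite with condition number at most $\kappa$. Exact line search gives $g_k^Td_{k-1}=0$, so $\theta_k=1$ in (2). The methods therefore take the following form.

**Step 0:** Choose $x_0$, and set $d_0=-g_0$ and $k=0$.

**Step 1:** Set $\alpha_k=\|g_k\|^2/d_k^TAd_k$ and $x_{k+1}=x_k+\alpha_kd_k$. Stop if $g_{k+1}=0$.

**Step 2:** Choose $\beta_{k+1}\ge0$, set $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$, increase $k$, and return to Step 1.

The angle $\varphi_k$ between $d_k$ and $-g_k$ satisfies $\tan\varphi_k=\beta_k\|d_{k-1}\|/\|g_k\|$. Among runs with $\tan\varphi_k\le K$ for all $k$, let $\mathcal R(K)$ consist of those satisfying (3), and $\mathcal F(K)$ of those satisfying $\beta_k\le\beta_k^{\rm FR}$. Since $\|d_k\|\ge\|g_k\|$, we have $\mathcal R(K)\subset\mathcal F(K)$.

Let $N_{\mathcal R}(\kappa,K)$ be the least $N$ such that, for every $n$, $A$ and $x_0$, some run in $\mathcal R(K)$ halves $f$ within $N$ iterations. Define $N_{\mathcal F}$ likewise. We write $\ell=\log\kappa$. The letters $c,C$ denote positive constants that may change from line to line.

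Let $\nu$ be the spectral measure of $g_0$, so that $\langle P,Q\rangle=\int PQ\,d\nu=g_0^TP(A)Q(A)g_0$. Put $G_k=\|g_k\|^2$, $c_0=0$ and $c_k=\beta_k/\beta_k^{\rm FR}\in[0,1]$. Then $g_k=P_k(A)g_0$ and $d_k=-G_kD_k(A)g_0$, where $P_0=1$ and

$$D_k=\frac{P_k}{G_k}+c_kD_{k-1},\qquad P_{k+1}=P_k-\frac{\lambda D_k}{E_k},\qquad E_k=\langle\lambda D_k,D_k\rangle.\tag{5}$$

Moreover $\langle P_k,D_k\rangle=1$, $\langle P_{k+1},D_k\rangle=0$ and $\alpha_k=1/(G_kE_k)$. Write $\rho_k=D_k/P_k$, and let $r(P)$ be the largest zero of $P$.

**Lemma 1** All zeros of $P_k$ and $D_k$ are real and positive, and $r(P_k)\le r(D_k)\le r(P_{k+1})$ for $k\ge1$. The function $\rho_k$ is positive and nondecreasing from $0$ up to the first zero of $P_k$.

**Proof** By (5), $P_{k+1}/D_k=1/\rho_k-\lambda/E_k$ and $\rho_{k+1}=1/G_{k+1}+c_{k+1}D_k/P_{k+1}$. By induction, the polynomials have no zeros in the upper half-plane, $\operatorname{Im}\rho_k\ge0$ there, and the polynomials are positive on $(-\infty,0]$. This locates the zeros and gives the monotonicity.

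Both $P_k$ and $D_k$ have degree $k$ and leading sign $(-1)^k$. Evaluating the first recurrence at $r(P_k)$ and the second at $r(D_k)$ gives the ordering by induction. ∎

The next inequality is used in both the lower and the upper bound.

**Lemma 2** Let $k\ge1$, $g_k\ne0$ and $s=r(D_k)$. Then

$$\Big\langle P_k,\frac{\lambda D_k}{\lambda-s}\Big\rangle\ge1,\qquad\Big\langle P_k,\frac{P_k}{\lambda-r(P_k)}\Big\rangle\ge0.\tag{6}$$

**Proof** The second inequality is the first with $c_k=0$. By continuity it suffices to prove the first when $c_1,\dots,c_k>0$. A common zero of $P_k$ and $D_k$ would then propagate back through (5) to $P_0$. Hence $s>r(P_k)$, and $P_j(s)$ for $j\le k$ and $D_j(s)$ for $j<k$ have sign $(-1)^j$.

Consider the Christoffel–Darboux type polynomials

$$H_j(\lambda)=\frac{\lambda D_j(\lambda)P_j(s)-sD_j(s)P_j(\lambda)}{\lambda-s},\qquad H_{-1}=0.$$

From (5),

$$H_j=P_j(s)P_j/G_j+c_jH_{j-1},\qquad\langle(\lambda-s)H_j,D_j\rangle=E_jP_{j+1}(s).$$

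Define $\xi_j$ for $j\le k$ and $\eta_j$ for $j<k$ by

$$\langle P_j,H_{j-1}\rangle=\xi_jP_j(s),\qquad\langle D_j,H_j\rangle=(1+\eta_j)D_j(s).$$

Then $\xi_0=\eta_0=0$ and $\langle P_j,H_j\rangle=(1+c_j\xi_j)P_j(s)$. We also have

$$\langle D_j,H_j\rangle=\langle P_j,H_j\rangle/G_j+c_j^2\langle D_{j-1},H_{j-1}\rangle,$$

$$\langle P_{j+1},H_j\rangle=\langle P_j,H_j\rangle-P_{j+1}(s)-s\langle D_j,H_j\rangle/E_j.$$

Using (5) at $\lambda=s$, these identities become

$$\eta_j-c_j\xi_j=-c_j\frac{D_{j-1}(s)}{D_j(s)}\big[1-c_j+c_j(\xi_j-\eta_{j-1})\big],\qquad \xi_{j+1}-\eta_j=-\frac{P_j(s)}{P_{j+1}(s)}(\eta_j-c_j\xi_j).$$

Both quotients are negative, so induction gives $\xi_{j+1}\ge\eta_j\ge c_j\xi_j\ge0$. Finally $H_k=P_k(s)\lambda D_k/(\lambda-s)$, so the first product in (6) equals $1+c_k\xi_k\ge1$. ∎

## 2 The lower complexity bound

By Lemma 2, a long step forces a polynomial to concentrate near a point $s$ that lies above all its zeros. The next lemma limits such concentration. Its scale $s^{1/3}$ is the classical Airy scale of Laguerre polynomials [15].

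**Lemma 3** Let $s\ge1/2$, and let $Q$ be a real polynomial with all zeros in $[0,s]$. Then

$$\int_0^\infty(y-s)^2Q^2e^{-y}dy\ge cs^{2/3}\int_0^\infty Q^2e^{-y}dy.$$

**Proof** Put $k=\deg Q$, $Y=s^{1/3}/20\le s/10$ and $U=Qe^{-y/2}$. Normalize so that $\int_0^\infty U^2=Y$. It suffices to prove $|U(x)|\le C$ for $|x-s|\le Y$, since then half of the mass lies at distance at least $cY$ from $s$. Every interval of length $Y$ in $[0,\infty)$ contains a point where $|U|\le1$.

If $k\ge2s$, take such a point $y\in[2s,2.1s]$. Each zero $r$ satisfies $|x-r|\le0.55(y-r)$, so $|U(x)|\le0.55^{2s}e^{0.6s}\le1$. If $k<2s$ and $s$ is bounded, the claim follows from equivalence of norms.

Now let $k<2s$ with $s$ large. Parametrize the complement of $[0,s]$ by $y=\frac s2(1+\cosh\tau)$, where $\tau=a+ib$ and $a>0$. Put $F(\omega)=\log|U(\frac s2(1+\cos\omega))|$. Poisson's formula, applied to each linear factor of $Q$ and to $\cos\omega$, gives

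$$\log|U(y)|=ka-\frac s4\sinh a\cos b+\frac{\sinh a}{2\pi}\int_{-\pi}^{\pi}F(\omega)W_\tau(\omega)\,d\omega,\tag{7}$$

where $W_\tau$ is the mean of the two functions $1/(\cosh a-\cos(\omega\pm b))$. By convexity,

$$W_\tau(\omega)\ge\frac1{\cosh a-\cos b\cos\omega}\ge\frac1{\cosh a+1-\cos b-\cos\omega}.$$

Let $\tau$ correspond to $x+iY$. Since $y-s=s\sinh^2(\tau/2)$, both $a$ and $|\tau|$ are of order $s^{-1/3}$. Choose a real $\tau_1\ge2|\tau|$ of the same order whose point $y_1$ has $|U(y_1)|\le1$. Then $0\le W_{\tau_1}\le W_\tau\le C/a^2$.

Multiply (7) at $\tau_1$ by $\vartheta=\sinh a/\sinh\tau_1$ and subtract it from (7) at $\tau$. We obtain

$$\log|U(x+iY)|\le k(a-\vartheta\tau_1)+\frac s4\sinh a\,(1-\cos b)+\frac Ca\int F^+d\omega.$$

The first two terms are $O(s\tau_1^3)=O(1)$. The set where $|U|>e^h$ has length at most $Ye^{-2h}$, so its part in $[0,s]$ has $\omega$-measure at most $C\sqrt{Y/s}\,e^{-h}$. Hence the third term is also $O(1)$. Since the zeros are real, $|U(x)|\le|U(x+iY)|\le C$. ∎

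Given $N\ge1$ with $m=15N/\kappa\le1/10$, let $(y_i,w_i)$ be the Gauss rule with $N+2$ nodes for $e^{-y}dy$. It is exact up to degree $2N+3$, and its nodes lie in $(0,14N]$ [15]. Choose a diagonal $A$ and a point $x_0$ with

$$\nu=\delta_m+\sum_i\frac{w_iy_i^2}{m+y_i}\,\delta_{m+y_i}.\tag{8}$$

The spectrum lies in $[m,\kappa m]$, and $f(x_0)\le(1+m)/(2m)$. The measure has mass at most $2$ and first moment $2+m$, so $r(P_1)\ge1$. Let $S_k=-P_k'(0)$, which is the sum of the reciprocal zeros of $P_k$.

**Lemma 4** For the instance (8), suppose that $k<N$ and $mS_k\le1/4$. Then $\alpha_k\le CN^{1/3}$ and $D_k(0)\le\frac43\|D_k\|$.

**Proof** We have $P_k(m)\ge1-mS_k\ge3/4$. By Lemma 1, $D_k$ has no zero in $[0,m]$, and $\|D_k\|\ge D_k(m)\ge\frac34D_k(0)$. Also $\alpha_0=1/r(P_1)\le1$.

For $k\ge1$, write $D_k=(\lambda-s)R$ with $s=r(D_k)\ge1$. Lemma 2 gives $G_k\|\lambda R\|^2\ge1$, so

$$\alpha_k\le\frac{\int\lambda^2R^2d\nu}{\int\lambda(\lambda-s)^2R^2d\nu}.$$

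The contributions of the atom at $m$ have ratio $m/(s-m)^2\le1$.

By exactness of the Gauss rule, the remaining contributions have ratio $\bar\lambda/\sigma^2$. Here $\bar\lambda$ and $\sigma^2$ are the means of $m+y$ and $(m+y-s)^2$ for the density proportional to $y^2R(m+y)^2e^{-y}$. Lemma 3 gives $\sigma\ge cs^{1/3}$, and hence $\bar\lambda\le s+\sigma\le C\sigma^3$. Since $\bar\lambda\le15N$, we obtain $\bar\lambda/\sigma^2\le C\bar\lambda^{1/3}\le CN^{1/3}$. ∎

**Theorem 1** There is an absolute constant $c>0$ such that, for $\kappa\ge3$ and $1\le K\le\infty$,

$$N_{\mathcal R}(\kappa,K)\ge c\max\Big\{\sqrt\kappa,\frac{(\kappa/K)^{3/5}}{\log\kappa}\Big\},\qquad N_{\mathcal F}(\kappa,K)\ge c\max\Big\{\sqrt\kappa,\frac{(\kappa/K^2)^{3/5}}{\log\kappa}\Big\}.$$

**Proof** The bound $c\sqrt\kappa$ holds for all Krylov methods [1]. For the rest, consider any run in $\mathcal R(K)$ or $\mathcal F(\sqrt K)$ on (8), with $N=\lfloor(\kappa/K)^{3/5}/\ell\rfloor$. We may assume that $\kappa$ is large and $N\ge\sqrt\kappa$, so that $K\le\kappa^{1/6}\ell^{-5/3}$.

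While $mS_k\le1/4$, we have $f(x_k)\ge9/(32m)>f(x_0)/2$. Suppose, for a contradiction, that there is a first index $N'\le N$ with $mS_{N'}>1/4$. Write $P=P_{N'}$ and $S=S_{N'}$. All indices below are less than $N'$.

*The steps are short in mean square.* Put $L_k=\|x_{k+1}-x_k\|=\|D_k\|/E_k$. Then

$$L_k^2=2\alpha_k(1+\tan^2\varphi_k)\big(f(x_k)-f(x_{k+1})\big),$$

and $f(x_0)\le4S$. By Lemma 4,

$$\sum_kL_k^2\le CN^{1/3}S\max_k(1+\tan^2\varphi_k).\tag{9}$$

*The directions have short memory.* Put $M=\sum_{h\ge0}\max_j\prod_{i=j+1}^{j+h}\sin\varphi_i$. In $\mathcal F(\sqrt K)$, a geometric series gives $M\le4K$. In $\mathcal R(K)$, inequality (3) gives $\sin\varphi_i\le\cos^2\varphi_i\,\|d_i\|/\|d_{i-1}\|$. Since $\sin\varphi\cos^2\varphi\le1/2$,

$$\prod_{i=j+1}^k\sin^2\varphi_i\le2^{j-k}\|d_k\|/\|d_j\|.$$

As $3/4\le\|d_k\|\le CK\sqrt\kappa$, it follows that $M\le C\ell$.

*Small zeros contribute little.* Let $\Sigma=-(\log P)''(0)$, the sum of the squared reciprocal zeros of $P$. Put $h_k=D_k(0)/E_k$. Differentiating $P=\prod(1-\lambda\rho_k/E_k)$ and the recurrence for $\rho_k$ gives

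$$\Sigma=\sum_kh_k^2+2\sum_{j<k}h_j\frac{c_{j+1}\cdots c_kD_j(0)}{E_k}.$$

Now $\sin\varphi_i=c_i\|D_{i-1}\|/\|D_i\|$. Lemma 4 and (9) yield, for both classes,

$$\Sigma\le4\sum_{j\le k}L_jL_k\prod_{i=j+1}^k\sin\varphi_i\le4M\sum_kL_k^2\le BS,\qquad B=CN^{1/3}K^2\ell.$$

Using $\log(1+x)\ge x-x^2/2$ for $x\ge0$, we conclude that

$$\log P(-1/B)\ge S/(2B).\tag{10}$$

*The polynomial cannot grow this fast.* The polynomial $Q(y)=yP(m+y)$ satisfies $\int_0^\infty Q^2e^{-y}dy\le\int\lambda P^2d\nu\le\kappa^C$, because $f$ decreases. For $y\ge0$, the $j$th orthonormal Laguerre polynomial takes at $-y$ the value $\sum_i\binom ji y^i/i!\le e^{2\sqrt{jy}}$.

Our bounds on $N$ and $K$ give $mB\ell=O(\ell^{-4/3})$ and $m\sqrt{NB}=O(\ell^{-7/6})$. In particular $m\le1/B$. Expanding $Q$ in Laguerre polynomials and evaluating at $-m-1/B$ gives

$$\log P(-1/B)\le C\ell+C\sqrt{N/B}.$$

Together with (10), this yields $mS\le CmB\ell+Cm\sqrt{NB}=o(1)$, a contradiction. ∎

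## 3 The upper complexity bound

The construction has two levels. Steepest descent, with a few conjugate steps, confines the gradient to two narrow clusters of eigenvalues. A block of three iterations then acts on the lower cluster like one very long gradient step.

Fix $p\in(1/2,1)$. Constants may depend on $p$, and $\kappa$ is large. Scale so that the spectrum lies in $[1,\kappa]$ and $\|g_0\|=1$. We stop as soon as $\|g_k\|\le1/\kappa$, which implies $f(x_k)\le f(x_0)/\kappa$. All statements below assume that this has not yet happened, so every gradient satisfies $1/\kappa\le\|g\|\le\sqrt\kappa$.

A quantity is *negligible* if it is at most $\kappa^Ce^{-\ell^2}$. Let $T_g(t)$ be the norm of the spectral part of $g$ on $[t,\infty)$.

A *block* is a sequence of iterations that begins with $\beta=0$. It replaces $g$ by $P(A)g$ for a polynomial with $P(0)=1$. A *Cauchy step* is a block of one iteration.

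Let $a$ and $v=b^2$ be the mean and variance of the normalized spectral measure of the current gradient. Let $a',v'$ be their values after a Cauchy step. The Lanczos vectors, starting from $q_0=g/\|g\|$, satisfy

$$Aq_0=aq_0+bq_1,\qquad Aq_1=bq_0+a'q_1+b_2q_2,$$

and a Cauchy step produces $-(b/a)\|g\|q_1$. Hence

$$v<aa',\qquad v'=v+b_2^2\ge v,\qquad v(v'-v)=\min_Q\|Q(A)q_0\|^2,\tag{11}$$

where $Q$ ranges over monic quadratics. The monotonicity of $v$ is due to Akaike [6].

A *kick* is a block of two iterations whose second direction has $\tan\varphi=\tau$, where $0\le\tau\le\min\{1/2,b/(2a)\}$. It obeys (3), which here reads $\tau\le b/a$.

**Lemma 5** A kick produces a gradient parallel to $R(A)g$, where

$$R(\lambda)=1+\frac{\tau(\lambda-a)}b+\frac{(\lambda-a)(\lambda-a')-v}{b(b-\tau a)}.\tag{12}$$

Its variance $\tilde v$ satisfies

$$\sqrt{\tilde v}\ge\frac{(1-\tau^2)b+\tau(a'-a)}{1+\tau^2+4(v'-v)/v}.\tag{13}$$

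The polynomial of a kick or a Cauchy step has no zero below $v/(4(a+a'))$.

**Proof** The second direction is parallel to $q_1-\tau q_0$, and the new gradient is orthogonal to it. The Lanczos relations show that this gradient is parallel to $q_0+\tau q_1+b_2q_2/(b-\tau a)$, which is (12). Multiply this vector by $A$ and project onto $q_1-\tau q_0$ to obtain (13).

The zeros of $R$ are positive, and their reciprocals sum to $-R'(0)/R(0)\le4(a+a')/v$. The zero of a Cauchy step is $a>v/a'$. ∎

**Lemma 6** If a kick or a Cauchy step takes $g$ to $\tilde g=P(A)g$, then $|P|\le\kappa^2$ on $[1,\kappa]$, and $T_{\tilde g}(t-\kappa^{-3})\ge\kappa^{-C}T_g(t)$ for every $t$.

**Proof** Let $r=r(P)$, and integrate against the spectral measure of $g$. Lemma 2 gives $\int P^2/(\lambda-r)\ge0$, so $r<\kappa$. The step sizes lie in $[1/(2\kappa),1]$. Thus $|P|\le\kappa^2$ and $|P/(\lambda-r)|\le\kappa$ on $[1,\kappa]$.

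If $r\le t-\kappa^{-3}$, then $|P|\ge\kappa^{-C}$ on $[t,\infty)$, which suffices. Otherwise, the Cauchy–Schwarz inequality and Lemma 2 give

$$\kappa\|g\|\,T_{\tilde g}(r)\ge\int_{\lambda>r}\frac{P^2}{\lambda-r}\ge\frac12\int\frac{P^2}{|\lambda-r|}\ge\frac{\|\tilde g\|^2}{2\kappa}.$$

Hence $T_{\tilde g}(t-\kappa^{-3})\ge\kappa^{-C}\|g\|$. ∎

The next lemma is a version of the Chebyshev schedule [13] that tolerates relative errors.

**Lemma 7** There are constants $\eta\in(0,1/2)$ and $q\in(1,1.1]$ with the following property. Let $J=O(\ell)$ and $n_*\ge1$, and put

$$\gamma_j=\gamma_0q^{-j},\qquad n_j=\lceil n_*q^{(J-j)p}\rceil,\qquad0\le j\le J.$$

For $0\le X\le\kappa^C\gamma_J$, multiply $\lceil\ell n_0\rceil$ preliminary factors of modulus at most $e^{-X/(20\gamma_0)}$. Then, at each level $j=0,\dots,J$, multiply $n_j$ factors of modulus at most $|1-X/\gamma_j|+\eta X/\gamma_j$. From the beginning to the end of level $j$, the product has modulus at most

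$$\exp\big(C\ell^2-cn_j\min\{X/\gamma_j,1\}\big).\tag{14}$$

**Proof** Put $\phi(y)=\log(|1-y|+\eta y)$ and $\psi(y)=y^{-p}\phi(y)$. We use the classical integral

$$\int_0^\infty y^{-p-1}\log|1-y|\,dy=\frac\pi p\cot\pi p<0.$$

For small $\eta$, it gives $\int\psi(y)\,dy/y<0$. For $q$ near $1$, the Riemann sums therefore satisfy $\sum_{i\in\mathbf Z}\psi(yq^{-i})\le-c$, uniformly in $y>0$.

The function $\phi$ is negative below $2/(1+\eta)$ and positive above it. Consequently, for $0\le\vartheta\le1$,

$$\vartheta\phi(y)+\sum_{i\ge1}q^{ip}\phi(yq^{-i})\le-c\min\{y,1\}.$$

Indeed, above that threshold the omitted terms of the Riemann sum are nonnegative. Below it, all retained terms are nonpositive and the term $i=1$ suffices.

Take $y=X/\gamma_j$ and multiply by $n_*q^{(J-j)p}$. Since $\phi(y)\ge-Cy$, deleting the terms $i>j$ costs at most $Cn_0X/\gamma_0$, which the preliminary factors absorb. Rounding adds at most one factor per level and costs $O(\ell^2)$. ∎

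For $1/\kappa\le w\le\kappa^{-1/3}$, put $u=w\ell^{-4}$ and $u_1=w\ell^{-9}$.

**Lemma 8** Let $1/2\le t\le\kappa$, $\Lambda=(1+u_1)t$ and $\frac32\sqrt w\le z_*\le\frac34$. Suppose that the current gradient has variance $v_{\rm in}\ge\kappa^{-2}$ and that $T_g(t)\ge e^{-\ell^3}$. Then $O(\ell^{10}w^{-p})$ Cauchy steps and $O(\ell)$ kicks lead to one of two outcomes.

1) *Failure:* $T_g(\Lambda)>e^{-\ell^2}$.

2) *Success:* up to a negligible part, $g$ is carried by the clusters $[0,u\Lambda]$ and $[(1-u)\Lambda,\Lambda]$. The ratio $z$ of the upper norm to the lower norm is $(1+o(1))z_*$.

Between blocks, $v\ge\min\{v_{\rm in},cw\Lambda^2\}$.

**Proof** *Phase 1: raising the variance to $\Lambda^2/5$.* Put $\eta_0=10^{-6}$. Call a gradient *quiet* if $v'\le(1+\eta_0)v$ and $v\ge(1-\eta_0)aa'$. While $v<\Lambda^2/5$, kick with $\tau=b/(201(a+a'))$ if the gradient is quiet and $a'\ge1.01a$. Otherwise take a Cauchy step.

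By (13), each kick multiplies $v$ by at least $1+\eta_0$. So there are $O(\ell)$ kicks, and $O(\ell)$ Cauchy steps with $v'>(1+\eta_0)v$. A Cauchy step multiplies $\|g\|^2/a\in[\kappa^{-3},\kappa]$ by $v/(aa')<1$. Thus each run of consecutive Cauchy steps contains $O(\ell)$ gradients that are not quiet.

Apart from $O(\ell^2)$ exceptions, therefore, a block and its successor are both Cauchy steps from quiet gradients. For such a block, (11) gives $v\le v'<1.01a'^2$, and hence $a<1.006\sqrt v<0.46\Lambda$. It multiplies every component above $0.95\Lambda$ by at least $1.06$ in modulus.

Apply Lemma 6 to the exceptions and use $\|g\|\le\sqrt\kappa$. The phase has $O(\ell^3)$ blocks, and it ends with $T_g((1-\frac32u_1)\Lambda)\ge e^{-C\ell^3}$.

*Phase 2: the preliminary factors.* From now on, declare failure as soon as its condition holds between blocks. Measure eigenvalues in units of $\Lambda$, so that the part of $g$ above $1$ is negligible. Put $X=\lambda(1-\lambda)$. For a block polynomial $P$, let $\hat P=P$ on $[0,1/2]$ and $\hat P=P/P(1)$ on $(1/2,\infty)$.

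Use Lemma 7 with $\gamma_0=1/5$, $\gamma_J\in(w/q,w]$ and $n_*=\ell^9$. Begin with $\lceil\ell n_0\rceil$ Cauchy steps. Since $v\ge1/5$, each has $0.27\le a\le0.73$. Hence $|\hat P|\le e^{-X/4}$ on $[0,1]$, as required of the preliminary factors.

*Phase 3: the levels.* Call $g$ *$\sigma$-sharp* if, up to a negligible part, it is carried by $\{\lambda\in[0,1]:X\le\sigma v\}$. Here $\kappa^{-C}\le\sigma=o(1)$ and $v\ge cw$. For the normalized spectral measure,

$$a(1-a)=v+\int X,\qquad v(1-a-a')=\int X(\lambda-a).$$

Also $\int|\lambda-a|\le2a(1-a)$ up to a negligible error. Together with (11), these relations show that a $\sigma$-sharp gradient satisfies

$$a(1-a)=v(1+O(\sigma)),\qquad a+a'=1+O(\sigma v),\qquad v'=v(1+O(\sigma^2)).\tag{15}$$

So $aa'$ and $(1-a)(1-a')$ both equal $v(1+O(\sigma))$. If $z$ is the ratio of the upper cluster norm to the lower one, then $v=(1+O(\sigma))z^2/(1+z^2)^2$. Three operations are now available.

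- A pair of Cauchy steps has $\hat P=1-(1+O(\sigma))X/v$ on $[0,1]$.
- A single Cauchy step replaces $z$ by $(1+O(\sigma))/z$.
- A kick with $\tau=\chi b$ and $0\le\chi\le1/2$ multiplies $z$ by $(1+O(\sigma))\big(1+\chi/(1-\chi a)\big)$. This follows from (12), whose last term is $O(\sigma)$ on the clusters.

The last operation realizes any factor in $[1,3/2]$ up to $1+O(\sigma)$. Hence $O(1)$ *adjusting blocks* bring $v$ to $(1+o(1))\gamma_j$ from the preceding level, or from the end of Phase 2 when $j=0$. At each level $j$, make this adjustment and then take $n_j$ pairs of Cauchy steps.

We show by induction over blocks that throughout level $j$ the gradient is $O(\sigma_j)$-sharp, with $\sigma_j=\ell^4/n_j$, and that $v=(1+o(1))\gamma_j$. The second assertion follows from the first and (15), because $n_j\sigma_j^2\le1/\ell$.

For the first, let $\Pi$ be the product of $|P(1)|$ over the preliminary steps and the pairs taken so far. On $[1-2u_1,\infty)$, a preliminary step has $\hat P\ge1-Cu_1$, and a pair at level $i$ has $\hat P\ge1-Cu_1/\gamma_i$. Moreover

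$$\ell n_0u_1+\sum_in_iu_1/\gamma_i=O(1).$$

Apply Lemma 6 to the $O(\ell)$ adjusting blocks. The tail bound from Phase 1 gives $\sqrt\kappa\ge\Pi e^{-C\ell^3}$, so $\Pi\le e^{C\ell^3}$. By Lemmas 6 and 7, the component at $\lambda\in[0,1]$ has been multiplied since Phase 1 by at most

$$\exp\big(C\ell^3-cn_j\min\{X/\gamma_j,1\}\big).$$

For $X\ge\sigma_j\gamma_j$ this is at most $e^{-c\ell^4}$, which completes the induction.

*Phase 4: setting the ratio.* The clusters now have width $O(w\ell^{-5})\le u$. After at most one Cauchy step, $z=(1+o(1))\sqrt{\gamma_J}<z_*$. Then $O(\ell)$ kicks raise $z$ to $(1+o(1))z_*$. They amplify the part between the clusters by at most $e^{C\ell^2}$, so it remains negligible.

The total number of steps is $O(\ell n_0)=O(\ell^{10}w^{-p})$. ∎

**Lemma 9** Let $g$ be a success in Lemma 8, and measure eigenvalues in units of $\Lambda$. Let $cw^2z_*^2\le\gamma\le Cw/\ell$, and suppose that the part of the lower cluster above $\gamma/\ell$ is negligible. Then there is a block of three iterations in $\mathcal R(3/(2z_*))$ with

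$$P(\lambda)=1-(1+o(1))\lambda/\gamma\qquad(0\le\lambda\le8u).\tag{16}$$

It multiplies the norm of the lower cluster by $1+o(1)$. Afterwards, the ratio of the cluster norms lies in $[cz,C/z]$, and $v\ge cw$.

**Proof** Normalize the lower cluster to have norm $1$, so that the upper cluster has norm $z$. All coefficients below are bounded by powers of $\kappa$, so negligible parts may be omitted.

Put $\epsilon=\sqrt\gamma/z$ and $s=1-\epsilon$. Then $u=o(\epsilon)$, $\epsilon=o(1)$ and $a=(1+o(1))z^2/(1+z^2)$. The first iteration gives $g_1=(I-A/a)g$.

*Second iteration.* Take $\beta_1=s/a-1>0$. Then $d_1=-(s/a)y$, where $y=(I-A/s)g$. Condition (3) reads $s\le\int\lambda^2/\int\lambda$. It holds because

$$1-\frac{\int\lambda^2}{\int\lambda}\le2\Big(u+\frac\gamma{\ell z^2}\Big)=o(\epsilon).$$

Consequently $\tan\varphi_1\le b/a=(1+o(1))/z$.

Componentwise, $y=(1+o(1))g$ on the lower cluster and $y=-(1+o(1))\epsilon g$ on the upper cluster. Thus $y^TAy=(1+o(1))\gamma$ and $g_1^Ty=1+o(1)$. Exact line search gives

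$$g_2=g_1-hAy,\qquad h=(1+o(1))/\gamma.$$

So $g_2=(1+o(1))g$ on the lower cluster, and $g_2=(1+o(1))g/(\epsilon z^2)$ on the upper cluster. In particular $\|g_2\|=(1+o(1))/(\epsilon z)$.

*Third iteration.* Take $\beta_2=a/(s\epsilon)$, so that $d_2=-g_2-y/\epsilon$. Then

$$\beta_2\|d_1\|^2=O(1/(\epsilon z^2))=o(\|g_2\|^2),\qquad\tan\varphi_2=(1+o(1))z.$$

Both safeguards therefore hold.

On the upper cluster, $-d_2=(1+O(\epsilon z^2))g_2$ componentwise. The lower cluster contributes a fraction $O(\gamma)$ to both $\|g_2\|^2$ and $d_2^TAd_2$. Hence $\alpha_2=1+O(u+\epsilon z^2)$, and the upper part of $g_3$ has norm at most $C(u+\epsilon z^2)/(\epsilon z)\le C/z$.

On the lower cluster, $g_3=(1+o(1))g$ and $-d_2=(1+o(1))g/\epsilon$. Since $g_3^Td_2=0$, the upper part of $g_3$ has norm at least $cz$. It follows that $v\ge cz^2\ge cw$. Finally,

$$P(\lambda)=\Big[1-\frac\lambda a-h\lambda\Big(1-\frac\lambda s\Big)\Big](1-\alpha_2\lambda)-\frac{\alpha_2\lambda}\epsilon\Big(1-\frac\lambda s\Big).$$

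Since $1/a$ and $1/\epsilon$ are $o(1/\gamma)$, this gives (16). ∎

**Theorem 2** For every $\delta>0$ there is a constant $C_\delta$ such that the following holds for $\kappa\ge3$ and $2\le K\le\infty$. For every strictly convex quadratic $f$ as in Section 1 and every $x_0$, some run in $\mathcal R(K)$ reaches $f(x_k)\le f(x_0)/\kappa$ with

$$k\le C_\delta\,\kappa^\delta\max\{\kappa^{1/2},(\kappa/K)^{3/5}\}.$$

In particular, $N_{\mathcal R}(\kappa,K)$ is given by (4).

**Proof** We may assume $\delta\le1/5$. For bounded $\kappa$, steepest descent suffices. Otherwise put

$$K_0=\min\{K,\kappa^{1/6}\},\qquad w=(K_0/\kappa)^{2/5}\kappa^{-\delta/2},\qquad p=\frac12+\frac\delta8,\qquad z_*=\frac3{2K_0}.$$

Then $K_0\sqrt w\le\kappa^{-\delta/4}$, so $w$ and $z_*$ are admissible in Lemma 8. First take Cauchy steps while $v<a^2/4$. Each at least halves $\|g\|$, so after $O(\ell)$ steps we have $v\ge1/4$.

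The rest of the run consists of *epochs* with $t_0=1,2,4,\dots$. An epoch ends as soon as $T_g(2t_0)>e^{-\ell^2}$ between two blocks. There are $O(\ell)$ epochs, and within each we have $a,a'\le3t_0$.

In an epoch, start with $t=t_0$ and apply Lemma 8 repeatedly.

- After a failure, set $t=\Lambda$.
- After a success, apply one block of Lemma 9 and set $t=(1-u)\Lambda$.

In both cases the hypotheses of Lemma 8 on the gradient hold again.

The values $\gamma$ in Lemma 9, now in the original units, follow the schedule of Lemma 7. Take $\gamma_0=t_0w/\ell$, let $\gamma_J$ be the first level below $t_0w^2/K_0^2$, and put $n_*=\ell^4(1+\gamma_J)$. The preliminary factors use $\gamma=\gamma_0$.

*Length of an epoch.* Since $t_0\le\kappa$ and $K_0^2/w\le\kappa$, the length of the schedule is at most

$$C\ell^5\Big(1+\frac{\kappa w^2}{K_0^2}\Big)\Big(\frac{K_0^2}w\Big)^p\le\frac{C\ell^5\kappa^{\delta/8}}w\Big(K_0\sqrt w+\frac{\kappa w^{5/2}}{K_0}\Big)\le\frac1w.$$

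Each success lowers $\log t$ by at most $2u$, so $t\ge t_0/2$ throughout. Also $t\le2t_0$, since $T_g(t)>e^{-\ell^2}$ whenever $t$ is set. Each failure multiplies $t$ by $1+u_1$, so there are $O(1/u_1)$ failures.

*Validity of the schedule.* The interval $I_0=[0,4ut_0]$ contains every lower cluster of the epoch. From the first success on, Lemmas 8 and 9 give $v\ge cwt_0^2$ between blocks. By Lemma 5, all later Cauchy steps and kicks have their zeros above $cwt_0$, so they satisfy $|P|\le1$ on $I_0$.

By (16), the blocks of Lemma 9 meet the assumptions of Lemma 7 on $I_0$, with $X=\lambda$. Hence (14) bounds the total factor on $I_0$ since the first success. During level $j$, it makes the part of $g$ on $I_0\cap[\gamma_j/\ell,\infty)$ negligible. During the preliminary stage, $I_0\subset[0,\gamma_0/\ell]$. Thus the hypothesis of Lemma 9 holds at every use.

*Termination.* If the schedule were completed, (14) would make the whole part of $g$ on $I_0$ negligible, because $n_J\min\{\lambda/\gamma_J,1\}\ge\ell^4$ for $\lambda\ge1$. But Lemma 9 leaves a lower cluster of norm at least $c/\kappa$. So each epoch ends, or the run stops, before its schedule is completed.

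The last epoch must therefore end with a stop. The total number of iterations is

$$O(\ell\cdot u_1^{-1}\cdot\ell^{10}w^{-p})=O(\ell^{20}w^{-1-p})=O\big((\kappa/K_0)^{3/5}\kappa^\delta\big).\qquad∎$$

The last theorem shows how the initial point affects the exponent.

**Theorem 3** Let $\delta>0$ and $\kappa\ge3$. Suppose that the component of $g_0$ in the top eigenspace of $A$ has norm at least $e^{-(\log\kappa)^2}\|g_0\|$. Then some run in $\mathcal R(1/2)$ reaches $f(x_k)\le f(x_0)/\kappa$ within $C_\delta\kappa^{1/2+\delta}$ iterations. At most $C_\delta\log\kappa$ of its parameters $\beta_k$ are nonzero. For a standard Gaussian $x_0$, the hypothesis holds with probability at least $1-\sqrt n\,e^{-(\log\kappa)^2}$.

**Proof** Take the initial Cauchy steps from the proof of Theorem 2. By Lemma 6, we then have $T_g(t)\ge e^{-C\ell^2}$ for some $t=\lambda_{\max}-O(\ell\kappa^{-3})$.

Apply Lemma 8 once, with $w=1/\kappa$, $z_*=3/4$ and $p<1/2+\delta$. Failure is impossible because $\Lambda>\lambda_{\max}$. Success is impossible because $[0,u\Lambda]$ contains no eigenvalue. Hence the run stops within $O(\ell^{10}\kappa^p)$ iterations and $O(\ell)$ kicks.

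For the last assertion, the relative top component of $g_0=Ax_0$ is at least that of $x_0$. A coordinate of a uniformly distributed unit vector has modulus below $h$ with probability at most $\sqrt n\,h$. ∎

## 4 Conclusions

For quadratics under exact line search, the RMIL bound and the angle condition have different costs. The RMIL bound admits parameter sequences with the optimal exponent $1/2$ from every initial point. A fixed angle condition forces a worst-case exponent of at least $3/5$ on every formula with $0\le\beta_k\le\beta_k^{\rm FR}$, and this exponent is attained when $K\ge2$. The loss requires an initial gradient whose top component is smaller than every power of $1/\kappa$.

The sequences of Section 3 use spectral information and exact arithmetic. They show what the safeguards permit and are not proposed as practical algorithms. It remains open whether a closed formula satisfying (3) attains the exponent $1/2$, and whether negative parameters can avoid the exponent $3/5$. The parameter $\mu$ in (2) drops out under exact line search, so its influence is not addressed here.
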